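# A short proof of the regret bound for optimistic planning in Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buşoniu and Munos (2012) bounded the simple regret of optimistic planning in discounted Markov decision processes in terms of a near-optimality exponent $\beta$. We prove their theorem, with its definitions unchanged, from optimism and one concavity inequality. The proof shows more: in any given MDP, the regret is eventually zero. A second use of the same inequality gives a finite-budget bound, and with it the rate $\tilde O(n^{-1/\beta})$ with constants uniform over MDPs. When $\beta=0$, the uniform rate is weaker than the published asymptotic one. An example shows that some such loss is unavoidable, and that a diameter estimate used in the original proof fails as stated.

## 1 Introduction

Online planning controls a Markov decision process (MDP) by spending a limited amount of computation on a model before each decision. Optimistic planning (OP) spends it on a look-ahead tree. It repeatedly finds the class of closed-loop policies with the largest upper bound, and expands the leaf that accounts for the most uncertainty in that class. After $n$ expansions it recommends an action. The main theorem of Buşoniu and Munos (2012) states that the simple regret of this action is $\tilde O(n^{-1/\beta})$, or stretched-exponential if $\beta=0$. The exponent $\beta$ describes the growth of certain sets $S_\varepsilon$ of important nodes.

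The original proof has four steps:

1. Optimism bounds the regret by the diameter of the optimistic class.
2. This diameter is bounded by a leaf count in an auxiliary tree.
3. All expanded nodes are placed in one set $S_\varepsilon$.
4. The bound on $|S_\varepsilon|$ is inverted.

The main contribution of this paper is a proof that keeps only the first step. We observe that a suitable power of the node contributions has a sum that cannot grow from a parent to its children. This shows at once that the regret tends to zero. The regret takes finitely many values, so it is eventually zero, and the theorem follows.

That argument lets "large $n$" depend on the MDP, as the published statement does. One may also want a guarantee that depends on the MDP only through the size of $S_\varepsilon$. The same inequality gives one: until OP reaches accuracy $\varepsilon$, it stays within $O(\log\log 1/\varepsilon)$ levels of $S_\varepsilon$. We show by an example that some such margin is needed, because the second step above is false for unbalanced trees.

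OP is due to Buşoniu et al. (2011) and extends the deterministic algorithm of Hren and Munos (2008). This line of work is surveyed by Munos (2014). We know of no proof of the theorem along other lines than the original one. Our definitions and the optimism step come from Buşoniu and Munos (2012). It is well known that action gaps govern simple regret in the long run, both in bandits (Bubeck et al., 2009) and in sample-based planning (Feldman and Domshlak, 2014; Jonsson et al., 2020). Summing a weight over a cut of a tree is the classical device behind Kraft's inequality.

Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the complete proofs of the theorem and of its uniform version. Section 5, which those proofs do not use, examines the limits of uniformity, and Section 6 concludes. The example is verified in the supplementary material.

## 2 Background

The MDP has $K$ actions, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Each state-action pair has at most $N$ possible next states. Planning starts from a fixed state $x_0$.

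Let $Q^*(x_0,u)$ be the largest expected discounted return among policies whose first action is $u$, and let $v^*=\max_u Q^*(x_0,u)$. If OP returns $u_n$ after $n\ge1$ expansions, its simple regret is
$$\mathcal R_n=v^*-Q^*(x_0,u_n).$$

## 3 Optimistic planning algorithm

The nodes of the planning tree are the finite histories of actions and states that can occur from $x_0$. The root is $s_0$, and $\mathcal C(s,u)$ is the set of children of $s$ under action $u$. A node $s$ has a depth $d(s)$, a product $P(s)>0$ of transition probabilities, and a discounted sum $R(s)$ of rewards. Its *contribution* is $c(s)=P(s)\gamma^{d(s)}/(1-\gamma)$, so that
$$\sum_{s'\in\mathcal C(s,u)}c(s')=\gamma\,c(s).\tag{1}$$

A *policy* $h$ chooses an action at each node it can reach. These nodes form a tree $\mathcal T_h$, and the expected return of $h$ is $v(h)$.

Let $\mathcal T_t$ be the tree built after $t$ expansions, with $\mathcal T_0=\{s_0\}$. A *class* $H$ of $\mathcal T_t$ consists of all policies that share the same tree $\mathcal T_H=\mathcal T_h\cap\mathcal T_t$. Writing $\mathcal L(\cdot)$ for the leaves of a tree, put
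$$\nu(H)=\sum_{s\in\mathcal L(\mathcal T_H)}P(s)R(s),\qquad \operatorname{diam}(H)=\sum_{s\in\mathcal L(\mathcal T_H)}c(s).$$
The rewards below the leaves lie in $[0,1]$, so $\nu(H)\le v(h)\le\nu(H)+\operatorname{diam}(H)$ for all $h\in H$.

**Algorithm 1 (OP).** For $t=0,\dots,n-1$:

1. Choose a class $H_t^\dagger$ of $\mathcal T_t$ that maximizes $\nu+\operatorname{diam}$.
2. Choose a leaf $s_t$ of $\mathcal T_{H_t^\dagger}$ that maximizes $c$.
3. Add the children of $s_t$ under all actions, obtaining $\mathcal T_{t+1}$.

Return the first action $u_n$ of a class $H_n^*$ of $\mathcal T_n$ that maximizes $\nu$.

Ties are broken arbitrarily. In an implementation, the maximizing classes are found by backward induction on the tree. We write
$$\delta_t=\operatorname{diam}(H_t^\dagger),\qquad e_n=v^*-\nu(H_n^*).$$
The error $e_n$ bounds the loss of every policy in $H_n^*$. In particular, $\mathcal R_n\le e_n$.

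## 4 Analysis of optimistic planning

For $s\in\mathcal T_h$, let $\mathcal T_{hs}=\{s'\in\mathcal T_h: c(s')\ge c(s)\}$. By (1), this is a finite tree rooted at $s_0$. Define
$$n(s)=\sup_{h:\,s\in\mathcal T_h}|\mathcal L(\mathcal T_{hs})|,\qquad \alpha(s)=n(s)c(s),$$
$$S_\varepsilon=\Big\{s:\ \alpha(s)\ge\varepsilon,\text{ and } v^*-v(h)\le\tfrac N\gamma\alpha(s)\text{ for some }h\text{ with }s\in\mathcal T_h\Big\}.$$

**Theorem 1** (Buşoniu and Munos, 2012). *Suppose that for some $\beta\ge0$, $a,b>0$ and $\varepsilon_0\in(0,1/e]$,*
$$|S_\varepsilon|\le a\,(\log 1/\varepsilon)^b\,\varepsilon^{-\beta}\qquad\text{for }0<\varepsilon\le\varepsilon_0.\tag{2}$$
*Then, for large $n$,*
$$\mathcal R_n=\begin{cases}\tilde O(n^{-1/\beta})&\text{if }\beta>0,\\ O\big(\exp[-(n/a)^{1/b}]\big)&\text{if }\beta=0,\end{cases}$$
*where $\tilde O$ hides a constant and a power of $\log n$.*

**Proof.** Fix $t<n$ and write $H=H_t^\dagger$.

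*Optimism.* Every policy belongs to a class of $\mathcal T_t$, so $v^*\le\nu(H)+\delta_t$. Rewards are nonnegative, so refining a class cannot decrease $\nu$, and $\nu(H)\le\nu(H_n^*)$. Hence
$$\mathcal R_n\le e_n\le\delta_t,\qquad v^*-v(h)\le\delta_t\quad\text{for all }h\in H.\tag{3}$$

*Concavity.* Let $q=\frac{\log 1/\gamma}{\log N/\gamma}\in(0,1]$, so that $N^q\gamma^{1-q}=1$. By (1) and the concavity of $x^{1-q}$,
$$\sum_{s'\in\mathcal C(s,u)}c(s')^{1-q}\le N^q\big(\gamma c(s)\big)^{1-q}=c(s)^{1-q}.$$
By induction from the leaves, for any $y\in\mathcal T_H$ the sum of $c^{1-q}$ over the leaves at or below $y$ is at most $c(y)^{1-q}$. By the choice of $s_t$, each leaf $s$ satisfies $c(s)\le c(s_t)^qc(s)^{1-q}$. Call $Y\subseteq\mathcal T_H$ a *cut* if it meets every root-to-leaf path. We have shown that
$$\delta_t\le c(s_t)^q\sum_{y\in Y}c(y)^{1-q}\qquad\text{for every cut }Y.\tag{4}$$

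*Conclusion.* Take $Y=\{s_0\}$. Since $c(s)\le\gamma^{d(s)}c(s_0)$, we get
$$\delta_t\le\frac{\gamma^{q\,d(s)}}{1-\gamma}\qquad\text{whenever }c(s)\ge c(s_t).\tag{5}$$
The nodes $s_t$ are distinct and each level of the tree is finite, so $d(s_t)\to\infty$. By (3), and (5) with $s=s_t$, it follows that $\mathcal R_n\to0$. But $\mathcal R_n$ is always one of the $K$ numbers $v^*-Q^*(x_0,u)$. So $\mathcal R_n=0$ for large $n$, and both bounds hold. ∎

This proof did not need (2), and its threshold for $n$ depends on the action gaps at $x_0$. The exponent $\beta$ matters when we ask for a bound that is free of these gaps, or for a bound on $e_n$. One more cut gives both.

**Theorem 2.** *There are $C,\mu>0$, depending only on $N,K,\gamma$, such that for all $n\ge1$ and $0<\varepsilon\le1/e$,*
$$n>C(\log1/\varepsilon)^\mu\,|S_\varepsilon|\quad\Longrightarrow\quad e_n<\varepsilon.\tag{6}$$
*Consequently, under (2), with $A=Ca$ and $B=b+\mu$,*
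$$\mathcal R_n\le e_n\le\begin{cases}\big(A(\beta^{-1}\log n)^B/n\big)^{1/\beta}&\text{if }\beta>0,\\ \exp[-(n/A)^{1/B}]&\text{if }\beta=0,\end{cases}\tag{7}$$
*for all $n$ beyond a threshold that depends only on $A,B,\beta,\varepsilon_0$.*

**Proof.** Suppose $e_n\ge\varepsilon$, and set
$$L=1+\frac{\log\frac1{(1-\gamma)\varepsilon}}{q\log1/\gamma},\qquad k=\Big\lceil\frac{\log NL}{q\log1/\gamma}\Big\rceil\ge1.$$
We claim that each $s_t$ with $t<n$ lies at most $k$ levels below a node of $S_\varepsilon$. The root is in $S_\varepsilon$, because $\alpha(s_0)=1/(1-\gamma)$. So assume $d(s_t)>k$, let $z$ be the ancestor $k$ levels above $s_t$, and take any $h\in H=H_t^\dagger$.

Every leaf of $\mathcal T_H$ has contribution at most $c(s_t)\le\gamma^kc(z)<c(z)$. Each root-to-leaf path of $\mathcal T_H$ therefore has a first node outside $\mathcal T_{hz}$. These nodes form a cut $Y$, on which $c<c(z)$.

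Since $\delta_t\ge\varepsilon$ by (3), inequality (5) shows that $\mathcal T_{hz}$ has depth at most $L-1$. It has at most $n(z)$ leaves, hence at most $Ln(z)$ nodes, and so $|Y|\le NLn(z)$. Now (4) gives
$$\delta_t\le\big(\gamma^kc(z)\big)^q\,NLn(z)\,c(z)^{1-q}=NL\gamma^{qk}\alpha(z)\le\alpha(z).$$
By (3), both $\varepsilon$ and $v^*-v(h)$ are at most $\alpha(z)$. Thus $z\in S_\varepsilon$, which proves the claim.

At most $(NK+1)^k$ nodes lie within $k$ levels below a given node, counting the node itself. With $\mu=\frac{\log(NK+1)}{q\log1/\gamma}$, we get
$$n\le(NK+1)^k|S_\varepsilon|\le(NK+1)(NL)^\mu|S_\varepsilon|.$$
This proves (6), since $L=O(\log1/\varepsilon)$ with a constant depending only on $N$ and $\gamma$.

Under (2), it follows that $e_n<\varepsilon$ whenever $\varepsilon\le\varepsilon_0$ and $A(\log1/\varepsilon)^B\varepsilon^{-\beta}<n$. If $\beta>0$, take $\varepsilon$ to be the right side of (7). For large $n$ we have $n^{-1/\beta}<\varepsilon\le\varepsilon_0$, so $\log1/\varepsilon<\beta^{-1}\log n$ and the condition holds. If $\beta=0$, let $\varepsilon$ decrease to the right side of (7). ∎

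## 5 Some limits on uniform bounds

For $\beta>0$, Theorem 2 is the published rate with uniform constants. For $\beta=0$ it has $(A,B)$ in place of $(a,b)$. This section explains the difference.

### 5.1 Unbalanced probabilities

The original proof uses the estimate $\delta_t\le\frac N\gamma\alpha(s_t)$. However, the leaves of $\mathcal T_{hs_t}$ need not form a cut. This tree may be one long path, with many side branches whose contributions fall below $c(s_t)$. The diameter counts these branches, while the leaf count misses them. The effect is large enough to change the uniform rate.

**Proposition 3.** *Let $N=2$, $\gamma=1/2$ and $K\ge2$. There are constants $a,C'>0$, finite MDPs $M_m$ and budgets $n_m\to\infty$ with the following properties. Every $M_m$ satisfies $|S_\varepsilon|\le a\log1/\varepsilon$ for $0<\varepsilon\le1/e$. Yet, however ties are broken, the regret of OP in $M_m$ satisfies*
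$$\mathcal R_{n_m}\ge\exp\big[-C'\,n_m^{1/(1+\log_2K)}\big].$$
*Moreover, in each $M_m$ some iteration has $\delta_t>\frac N\gamma\alpha(s_t)$.*

These MDPs satisfy (2) with $\beta=0$, $b=1$ and a common $a$. So the bound $O(e^{-n/a})$ holds in each of them by Theorem 1, but it cannot hold uniformly over them. Comparison with (7) also shows that (6) requires $\mu\ge\log_2K$ for these parameters. Our proof gives $\mu=2\log_2(2K+1)$.

### 5.2 Counting frontier nodes

The loss disappears if the hypothesis is strengthened. Call a node of $\mathcal T_{hs}$ a *frontier node* if it has a child in $\mathcal T_h\setminus\mathcal T_{hs}$. Define $n'$, $\alpha'$ and $S'_\varepsilon$ as in Section 4, but counting frontier nodes instead of leaves. The two counts agree whenever $\mathcal T_{hs}$ contains all or none of each node's children in $\mathcal T_h$. With this amendment, the original line of argument works.

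**Proposition 4.** *If $n>|S'_\varepsilon|$, then $e_n<N\varepsilon$. Hence, if (2) holds for $S'_\varepsilon$, then (7) holds with $A=a$, $B=b$, and its right side multiplied by $N$.*

**Proof.** Fix $t<n$ and $h\in H_t^\dagger$. On each root-to-leaf path of $\mathcal T_{H_t^\dagger}$, take the first node outside $\mathcal T_{hs_t}$, or the leaf if there is none. This gives a cut on which $c\le c(s_t)$. Each member is either a child of a frontier node, or a leaf that is itself a frontier node. So the cut has at most $Nn'(s_t)$ members, and (4) gives $\delta_t\le N\alpha'(s_t)$.

If $e_n\ge N\varepsilon$, then (3) puts all $n$ expanded nodes in $S'_\varepsilon$. The rates follow as in Theorem 2. ∎

## 6 Conclusions

The regret theorem for OP follows from optimism and the cut inequality (4). Cutting at the root proves the published statement. Cutting at the contribution of a nearby ancestor of the expanded node gives a finite-budget bound with uniform constants. That bound needs a polylogarithmic factor, and we have not determined its best exponent.

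## Supplementary material: proof of Proposition 3

Here $c(s)=2^{1-d(s)}P(s)$ and $N/\gamma=4$. Put
$$g=\log_2K,\qquad\lambda=e^{-9},\qquad W=\sum_{j=1}^m\frac1{j+\lambda m}.$$
As $m\to\infty$, $W\to\log(1+e^9)$. Throughout, $m$ is large. In particular, $8<W<10$ and $\lambda m\ge2$.

**The MDP.** The *live* states are $x_0,\dots,x_m$ and $\bar x$. The states $y_1,\dots,y_m$, $z$ and $\bot$ are absorbing, with reward 0 under every action.

- At $x_0$, action 1 leads to $x_1$ with reward 1, and action 2 leads to $\bar x$ with reward $1-\zeta$.
- At $\bar x$, action 1 stays at $\bar x$ with reward 1.
- At $x_j$, for $1\le j\le m$, action 1 earns reward 1 and leads to $y_j$ or $x_{j+1}$, where $x_{m+1}=z$.
- Every other action at a live state *quits*: it leads to $\bot$ with reward 0.

We also write $x_j,y_j,z$ for the shallowest nodes with these labels. Any positive distribution on the exits $y_1,\dots,y_m,z$ can be realized by suitable transition probabilities. Choose
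$$P(y_j)=\frac{2^j\theta}{j+\lambda m},\qquad P(z)=2^m\zeta,\qquad\zeta=\theta m^{1/g},$$
where $\theta$ makes the total equal to 1. Then
$$c(y_j)=\frac{\theta}{j+\lambda m},\qquad c(z)=\zeta<1,\qquad\theta\ge\frac{2^{-m}}{10+m}\ge4^{-m}.$$

Earning 1 forever is worth 2, and entering an absorbing state at node $s$ subtracts $c(s)$. So $v^*=Q^*(x_0,2)=2-\zeta$ and $Q^*(x_0,1)=2-\zeta-\theta W$. Action 1 therefore has regret $\theta W>8\theta$.

**The size of $S_\varepsilon$.** A policy tree branches only at the nodes $x_j$, and $c(y_j)\le\theta/j$. Therefore
$$n(s)\le1+|\{j:c(y_j)\ge c(s)\}|\le1+\theta/c(s),\qquad\text{so}\qquad\alpha(s)\le c(s)+\theta.\tag{8}$$
Let $s\in S_\varepsilon$, with witnessing policy $h$. If $s$ lies below action 1 at the root, then $8\theta<v^*-v(h)\le4c(s)+4\theta$, which forces $c(s)>\theta$. Otherwise $n(s)=1$. In both cases $\alpha(s)\le2c(s)$, and so
$$d(s)\le D:=\log_2(4/\varepsilon),\qquad v^*-v(h)\le8c(s).$$
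We count the possibilities for $s$.

- There are at most two live nodes at each depth.
- Quitting at a live node $s'$ loses at least $c(s')/2$. If $s$ follows such a move, then $c(s)\ge c(s')/16$, so $s$ is at most four levels below $s'$. This allows fewer than $K^4$ nodes for each $s'$.
- No node at or below a $y_j$ qualifies, since its contribution is at most $\theta$.
- Level $i\ge0$ of the subtree at $z$ has $K^i$ nodes, each of contribution $2^{-i}\zeta$. This exceeds $\theta$ only if $K^i<m$. So fewer than $2m$ of these nodes qualify, and none does unless $m<D$.

Hence $|S_\varepsilon|\le2K^4(D+1)+2D\le a\log1/\varepsilon$ for $\varepsilon\le1/e$, where $a$ depends only on $K$.

**The run of OP.** Consider any time after the root has been expanded and before any $y_j$ has been.

A class that starts with action 2 has upper bound at most $2-\zeta$. A class that quits at some $x_j$, $0\le j\le m$, has upper bound at most $2-c(x_j)/2\le2-\zeta$. Any remaining class has upper bound 2 if $z$ is not yet in the tree. Otherwise its upper bound is $2-\zeta+c(s)$, where $s$ is its unique leaf at or below $z$. So the optimistic class is one of these remaining classes, with $s$ as shallow as possible.

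All the leaves $y_j$ have contribution less than $\theta/(\lambda m)$. OP therefore expands $x_0,\dots,x_m$ and then the subtree at $z$, level by level. Before doing anything else, it completes every level $i$ with
$$2^{-i}\zeta\ge\frac{\theta}{\lambda m},\qquad\text{that is,}\qquad K^i\le\lambda^gm^{g+1}.$$
The last of these levels has at least $n_m:=\lceil\lambda^gm^{g+1}/K\rceil$ nodes.

After $n_m$ expansions, $x_1$ is thus the only expanded child of the root. Action 1 has lower bound at least 1, and every other action has lower bound at most $1-\zeta$. So OP returns action 1, and
$$\mathcal R_{n_m}=\theta W\ge4^{-m}\ge\exp\big[-C'n_m^{1/(1+g)}\big],\qquad C'=(K\lambda^{-g})^{1/(1+g)}\log4.$$

Finally, let $s_t$ be any node of that last level. Then $c(s_t)<2\theta/(\lambda m)\le\theta$, and all the $y_j$ are leaves of $\mathcal T_{H_t^\dagger}$. By (8),
$$\delta_t\ge\theta W>8\theta\ge4\alpha(s_t).\qquad∎$$
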